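# Near-Optimal Adversarial Bandits from a Single Logarithmic Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many random bits are needed to learn in the adversarial multi-armed bandit problem with $K$ arms, $T$ rounds and an oblivious adversary. Standard algorithms use fresh randomness in every round, and generic unconditional derandomization stops at $\log^2T$ bits. We give an explicit polynomial-time algorithm that draws one seed of $6\log_2T+O(\log\log T)$ bits and has regret $\widetilde O(\sqrt{KT})$. This seed length is optimal up to a constant factor.

We also determine the whole trade-off between randomness and regret. With $b$ bits, the minimax expected positive part of the regret is
$$\widetilde\Theta\Big(\min\Big\{T,\ \sqrt{KT}+T\sqrt{K/2^{b}}\Big\}\Big),$$
so the threshold for near-optimal regret is $\log_2T$ bits. The proofs rest on 1) a dyadic form of mirror descent whose regret bound decreases when its iterates move, at every time scale, and 2) an exploration scheme whose errors are paid for by this decrease.

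## 1 Introduction

The adversarial multi-armed bandit is a basic example of a learning problem that cannot be solved without randomness. Every deterministic algorithm has linear regret, while randomized algorithms attain $\Theta(\sqrt{KT})$ (Auer et al., 2002; Audibert and Bubeck, 2009). Here $K$ is the number of arms and $T$ is the number of rounds. These algorithms sample afresh in each round, and their analyses depend on it: the loss estimates must be unbiased given the past.

It is natural to ask how much of this randomness is needed. General tools give two partial answers.

The first is constructive. For a fixed loss sequence, Exp3 is a read-once computation with $O(K\log T)$ bits of state, so the generator of Nisan (1992) reduces its seed to $O(K\log^2T)$ bits. A smaller state improves the factor $K$ but not the factor $\log^2T$.

The second is existential. The sampling argument of Newman (1991) shows that some algorithm with $O(\log T)$ bits exists, but it does not produce one. An explicit version follows from unproved circuit lower bounds (Impagliazzo and Wigderson, 1997).

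To our knowledge, two questions have remained open. Can an explicit, efficient algorithm attain near-optimal regret with $O(\log T)$ bits? And what is the best regret for a given number of bits?

**Our Contributions.**

- We give an explicit algorithm, LEASE, with regret $\widetilde O(\sqrt{KT})$ and a seed of $6\log_2T+O(\log\log T)$ bits, for all $K\le T$. It needs only four-wise independence across rounds and no computational assumption. Any algorithm with this expected regret needs about $\frac12\log_2(KT)$ bits.

- We prove matching upper and lower bounds, up to logarithmic factors, on the expected positive part of the regret for every $K$, $T$ and seed length. The upper bound is attained by the same algorithm reading from a fixed public table. The threshold is $\log_2T$ bits, independently of $K$. For two arms this is twice the threshold under full information.

**Main Challenge and Technical Overview.** With a short seed, a few rounds of history can determine all future actions, so there is no martingale to work with. Limited independence still controls sums fixed in advance, such as the sampling error of one arm on one interval. But the regret involves these errors multiplied by the learner's weights, and both the weights and the sampling rates depend on the seed. We therefore prove a regret inequality that holds for every seed and involves only sums fixed in advance. There are four steps.

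**1.** We run mirror descent along a binary tree of rounds, with stronger regularization at longer time scales. Its regret bound contains a negative term proportional to the movement of the iterates over all scales. This term absorbs any correlation between the iterates and the sampling errors (Section 5.1, Appendix B).

**2.** Each arm is explored through a *slot*, a fixed set of values of a pseudorandom probe. Slots are changed so rarely that the negative term pays for all the changes (Section 5.2, Appendix C).

**3.** An arm that could use any slot might end up in one where its losses are badly sampled. We use dispersers to restrict each arm to polylogarithmically many slots while keeping the slots in use disjoint. Second moments then suffice for all estimation errors (Section 5.3, Appendix D).

**4.** The set of rounds left for exploitation also depends on the seed. We bound its effect by a quadratic statistic that four-wise independence controls for all $K$ arms at once (Section 5.4, Appendix F).

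## 2 Related Work

**Randomness in online decisions.** With full information and an oblivious adversary, one perturbation can be reused in every round (Kalai and Vempala, 2005). This works because the observations do not depend on the seed, which fails under bandit feedback. Cosson and Massoulié (2024) reduce the seed of algorithms for metrical task systems to logarithmic length, again with full information. Our lower bound on the signed regret uses the same observation as theirs: $N$ seeds allow only probabilities that are multiples of $1/N$. Filmus et al. (2024) compare deterministic and randomized learners under bandit feedback. Our other lower bound hides the good rounds from a set of seeds, as in the sampler lower bounds of Canetti et al. (1995).

**Other resources.** Recent work reduces the running time (Sato and Ito, 2025) and the memory (Braverman et al., 2026; Xing et al., 2026, Appendix D) of adversarial bandit algorithms. Randomness is not the resource being minimized there.

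**Techniques.** Several of our ingredients are known.

- Dyadic decomposition under second-moment assumptions goes back to Rademacher and Menshov, and our indexing of the tree is that of Fenwick (1994). Trees of lazily updated learners are used for swap regret by Dagan et al. (2024) and Peng and Rubinstein (2024).
- Entropy combined with a log-barrier appears in Bubeck et al. (2018). Optimistic bias comes from Auer et al. (2002). Negative regret terms that cancel estimation errors appear in Agarwal et al. (2017) and Lee et al. (2020).
- Our slot allocation is the online matching construction of Musatov et al. (2011) and Teutsch (2014), based on the dispersers of Ta-Shma et al. (2007).
- Our fourth-moment calculation follows Alon et al. (1999).

## 3 Preliminaries

Let $2\le K\le T$, and number the rounds $t=0,\dots,T-1$. An adversary who knows the algorithm fixes losses $\ell_t\in[0,1]^K$ in advance. In round $t$ the learner plays $A_t\in[K]$ and sees only $\ell_{t,A_t}$. The regret is
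$$\mathrm{Reg}=\sum_t\ell_{t,A_t}-\min_{i}\sum_t\ell_{t,i}.$$

A *$b$-bit algorithm* draws one of $N=2^b$ seeds uniformly and is otherwise deterministic. Our upper bounds concern $\mathbb E[\mathrm{Reg}_+]$, where $\mathrm{Reg}_+=\max\{\mathrm{Reg},0\}$. They therefore also bound the usual expected regret $\mathbb E[\mathrm{Reg}]$. The positive part does not let negative regret on some seeds offset large regret on others.

For the upper bounds we assume $T=2^h$, by appending rounds with zero loss, and we put $H=h+1$. We also assume that all losses are multiples of $1/T$. The learner can round its observations down at a cost of at most $1$ in regret.

**The tree of rounds.** Let $\mathcal D$ be the set of dyadic intervals $[j2^k,(j+1)2^k)\subseteq[0,T)$. Each round lies in $H$ of them, and each interval of rounds is a disjoint union of at most $2H$ of them. For $t\ge1$, let $2^{k(t)}$ be the largest power of two dividing $t$, and put
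$$\pi(t)=t-2^{k(t)},\qquad I_t=[t,t+2^{k(t)}),\qquad I_0=[0,T).$$

The parent map $\pi$ makes the rounds a tree with root $0$ and depth $h$. The subtree of $t$ is $I_t$. The intervals $I_t$ are distinct members of $\mathcal D$, and so are the intervals $[\pi(t),t)$.

Suppose $J\in\mathcal D$ starts at $a$. Every $t\in J\setminus\{a\}$ has $\pi(t)\in J$ and $I_t\subsetneq J$. Writing $e(I)=\sum_{s\in I}e_s$ and telescoping along the tree gives, for any sequences $c$ and $e$,
$$\sum_{s\in J}\langle c_s,e_s\rangle=\langle c_a,e(J)\rangle+\sum_{t\in J\setminus\{a\}}\langle c_t-c_{\pi(t)},e(I_t)\rangle.\tag{1}$$

**The regularizer.** Let $\mathcal X$ be the set of probability vectors with all entries at least $1/T$. Let $d(v',v)=\psi(v')-\psi(v)-\psi'(v)(v'-v)$ be the Bregman divergence of
$$\psi(v)=Kv\ln v-\ln v,$$
and put $D(x',x)=\sum_id(x'_i,x_i)$.

The letter $C$ denotes absolute constants that may change between occurrences. The notation $\widetilde O$ and $\widetilde\Theta$ hides powers of $\log T$.

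## 4 Main Results

### 4.1 Algorithm

The algorithm uses a fixed system of slots. The *levels* are the $H$ numbers $w=1,\frac12,\dots,\frac1T$. Lemma 3 provides an integer $\lambda\ge4$, polylogarithmic in $K$, and the following objects for each level $w$:

- at most $\lambda/w$ slots;
- for each arm $i$, an ordered list $\Gamma_w(i)$ of at most $\lambda$ of these slots.

If at most $4/w$ distinct arms arrive one at a time, and each takes the first free slot on its list, then all of them succeed.

Let $\rho$ be the largest power of two that is at most $1/(\lambda H)$, and let $M=T/\rho$. We identify each slot $B$ of level $w_B$ with a set of $w_BT$ elements of $\{0,\dots,M-1\}$. All these sets can be chosen disjoint, because $\lambda HT\le M$. A uniform element lies in $B$ with probability $q_B=\rho w_B$.

---

**Algorithm 1: LEASE**

**Input:** $\delta>0$, probes $U_t\in\{0,\dots,M-1\}$, and values $V_t\in\{0,\dots,T-1\}$.

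Set $\theta=\delta/(2^{14}H)$. For each level $w$, let $\mathcal R_w$ be the set of arms holding a reservation at that level, initially empty.

For $t=0,\dots,T-1$:

1. **Update.** Let $x_0$ be uniform. For $t\ge1$, set
$$x_t=\arg\min_{x\in\mathcal X}\ \Big\langle x,\sum_{s=\pi(t)}^{t-1}g_s\Big\rangle+(k(t)+2)\,\delta\,D(x,x_{\pi(t)}).\tag{2}$$

2. **Set levels.** If $t=0$ or $x_{t,i}/w_{t-1,i}\notin[\frac12,4]$, arm $i$ starts a new *spell*, and $w_{t,i}$ is the largest level at most $x_{t,i}$. Otherwise $w_{t,i}=w_{t-1,i}$.

3. **Assign slots.** For each level $w$, let $\mathcal A_w=\{i:w_{t,i}=w\}$.
   - If $|\mathcal R_w\cup\mathcal A_w|>4/w$, *reset* the level by cancelling all its reservations.
   - Each $i\in\mathcal A_w\setminus\mathcal R_w$, in turn, reserves the first unreserved slot in $\Gamma_w(i)$.

   Let $B_{t,i}$ be the slot reserved by arm $i$ at level $w_{t,i}$. The arm starts a new *lease* if it starts a spell or its level has just been reset.

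4. **Play.** Put $q_{t,i}=\rho w_{t,i}$ and $y_t=(x_t-q_t)/\|x_t-q_t\|_1$. If $U_t\in B_{t,i}$ for some $i$, play that arm. Otherwise play $\min\{i:y_{t,1}+\dots+y_{t,i}>V_t/T\}$.

5. **Estimate.** Set $g_t=\hat\ell_t-\beta_t$, where
$$\hat\ell_{t,i}=\frac{\mathbf 1\{U_t\in B_{t,i}\}\,\ell_{t,i}}{q_{t,i}},\qquad \beta_{t,i}=\frac{\theta}{w_{t,i}}\,\mathbf 1\{i\text{ starts a lease at }t\}.$$

---

In every round,
$$\tfrac12w_{t,i}\le x_{t,i}\le4w_{t,i},\qquad q_{t,i}\le\tfrac12x_{t,i}.\tag{3}$$
Hence $y_t$ is a probability vector and $|\mathcal A_w|\le2/w$. At most $4/w$ arms reserve a slot of level $w$ between resets, so step 3 always succeeds. We now explain the three main design choices.

**Dyadic Updates.** Step (2) does not start from the previous iterate. It starts from $x_{\pi(t)}$ and uses a whole block of losses. Longer blocks get stronger regularization. The difference between adjacent scales produces the negative term in the regret bound.

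**Leases.** During a lease, an arm is sampled exactly when the probe lands in one fixed set. Its estimation error is then an interval sum of a sequence fixed in advance. Each new lease creates a new error, which the bonus $\beta_{t,i}$ offsets.

**Separate Exploitation.** Feedback from rounds decided by $V_t$ is discarded. The sequences $x_t$, $q_t$ and $y_t$ therefore depend only on the losses and the probes.

### 4.2 Regret Analysis

For the explicit algorithm, identify $\{0,\dots,M-1\}$ and $\{0,\dots,T-1\}$ with finite fields. Let $t\mapsto U_t$ be a uniformly random polynomial of degree at most three over $\mathbb F_M$. Let $t\mapsto V_t$ be an independent one of degree at most one over $\mathbb F_T$. The six coefficients form the seed.

**Theorem 1.** *With this seed and $\delta=\rho^{-1}\sqrt{HT/K}$, LEASE uses $6\log_2T+O(\log\log T)$ random bits and $\mathrm{poly}(K,\log T)$ time per round. For every loss sequence,*
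$$\mathbb E[\mathrm{Reg}_+]\le C\lambda H^{7/2}\sqrt{KT}=\widetilde O\big(\sqrt{KT}\big).$$

**Theorem 2.** *For every $N=2^b$ there is a $b$-bit algorithm such that, for every loss sequence,*
$$\mathbb E[\mathrm{Reg}_+]\le\widetilde O\big(\sqrt{KT}+T\sqrt{K/N}\big).$$
*It runs LEASE on a uniformly random row $(U_t,V_t)_{t<T}$ of a fixed table with $\min\{N,T\}$ rows. The adversary may know the table. All but a $1/T$ fraction of tables have this property.*

**Theorem 3.** *Every $b$-bit algorithm, with $N=2^b$, satisfies*
$$\text{(a)}\quad\sup_\ell\mathbb E[\mathrm{Reg}_+]\ge\frac T{64}\min\Big\{1,\sqrt{\frac KN}\Big\},\qquad\quad\text{(b)}\quad\sup_\ell\mathbb E[\mathrm{Reg}]\ge\frac T8\min\Big\{1,\frac KN\Big\}.$$

Theorems 2 and 3(a), together with the classical $\Omega(\sqrt{KT})$ bound (Lemma 12), give the trade-off stated in the abstract.

Consider a target regret $\sqrt{KT}\log^cT$ that is below $T/64$.

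- For $\mathbb E[\mathrm{Reg}_+]$, at least $\log_2T-O(\log\log T)$ bits are necessary. For a large enough constant $c$, $\lceil\log_2T\rceil$ bits suffice.
- For $\mathbb E[\mathrm{Reg}]$, at least $\frac12\log_2(KT)-O(\log\log T)$ bits are necessary.

Under either criterion, the seed in Theorem 1 is optimal up to a constant factor.

Theorem 2 is stronger than what direct subsampling of seeds gives. The usual tail bound of order $\sqrt{KT\log(1/p)}$ at failure probability $p$, with a union bound over $e^{\widetilde\Theta(KT)}$ loss sequences, leads to a term $KT/\sqrt N$. That is larger than ours by a factor $\sqrt K$.

## 5 Proof Outline

Theorems 1 and 2 follow from one inequality that holds for every probe sequence. We outline it here. The appendix contains the complete proofs.

**Notation.** The *weight* of a slot, spell or lease of level $w$ is $\omega=1+Kw$. Let $L$ be the total weight of all leases, and define
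$$S=\sum_{t\ge1}D(x_t,x_{\pi(t)}),\qquad\Lambda=K+S.$$
For a slot $B$, an arm $j$ and an interval $J$, let
$$\Xi_{B,j}(J)=\sum_{t\in J}\big(\mathbf 1\{U_t\in B\}-q_B\big)\ell_{t,j}.$$
With $\Gamma(i)=\bigcup_w\Gamma_w(i)$, define the *energies*
$$Q_i=\sum_{J\in\mathcal D}\sum_{B\in\Gamma(i)}\frac{\Xi_{B,i}(J)^2}{w_B},\qquad W=\sum_{J\in\mathcal D}\max_{j\in[K]}\sum_B\frac{\Xi_{B,j}(J)^2}{\omega_B}.$$
The energies depend on the losses and the probes, but not on any decision of the algorithm.

Finally, fix a best arm $i^*$ and put
$$u=(1-K/T)e_{i^*}+\mathbf 1/T\in\mathcal X,\qquad Q=\sum_i(u_i+1/K)Q_i.$$
The total loss of $u$ exceeds that of $i^*$ by at most $K$.

### 5.1 Negative Regret from Movement

An induction over dyadic intervals (Lemma 2) gives
$$\sum_t\langle x_t-u,g_t\rangle\le\delta KH^2+\frac1\delta\sum_{t,i}(x_{t,i}g_{t,i})^2-\delta S.\tag{4}$$
The first two terms are the usual penalty and stability terms. The rest of the proof charges errors to the third.

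### 5.2 Counting Leases

A spell ends only after $x_{t,i}$ has changed by a constant factor. This change is spread over at most $2h$ edges of the tree, so it contributes to $S$. Resets at most double the count. Lemma 4 concludes that
$$L\le1024H\Lambda.\tag{5}$$

### 5.3 Regret Decomposition

Put $\xi_{t,i}=\mathbf 1\{U_t\in B_{t,i}\}-q_{t,i}$ and $\nu_t=\sum_i\xi_{t,i}$. Let $\bar\ell_t=\ell_{t,i}$ if $U_t\in B_{t,i}$, and let $\bar\ell_t=\langle y_t,\ell_t\rangle$ if the probe misses all current slots. For $\alpha\in\{0,1\}$, define
$$E_\alpha=\sum_{t,i}\Big(\frac{x_{t,i}}{q_{t,i}}-\alpha\Big)\xi_{t,i}\ell_{t,i},\qquad E_{\rm ex}=\sum_t\nu_t\langle y_t,\ell_t\rangle.$$
Since $x_t=q_t+(1-\|q_t\|_1)y_t$, we have
$$\sum_t\langle x_t,\ell_t\rangle=\sum_t\langle x_t,\hat\ell_t\rangle-E_0,\qquad\sum_t\bar\ell_t=\sum_t\langle x_t,\hat\ell_t\rangle-E_1-E_{\rm ex}.\tag{6}$$
Identity (1) and the Cauchy–Schwarz inequality separate each error into movement and energy (Lemmas 6 and 7):
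$$|E_\alpha|\le\frac{CH}\rho\sqrt{\Lambda Q},\qquad|E_{\rm ex}|\le\frac{CH}\rho\sqrt{\Lambda W}.\tag{7}$$

### 5.4 Combining Different Terms

The negative term in (4) absorbs the factors $\sqrt\Lambda$ in (7) and the cost of the bonuses. What remains is of order
$$\delta KH^2+\frac{H^2}{\rho^2\delta}(T+Q+W).$$

Under four-wise independence, $\mathbb E[Q+W]=O(HT)$, which gives Theorem 1. For Theorem 2, a bound on the norm of one random matrix per slot controls $Q$ for all loss sequences at once. The union bound over loss sequences is then needed only for a sum with bounded increments. This is what saves the factor $\sqrt K$.

## 6 Conclusion

One seed of $O(\log T)$ bits suffices for an explicit and efficient adversarial bandit algorithm with near-optimal regret. For the positive part of the regret, we determined the dependence on the seed length up to logarithmic factors.

We leave three refinements open. Our explicit algorithm uses about $6\log_2T$ bits, while the table that attains $\log_2T$ is not explicit. For the signed expected regret, we locate the threshold only between $\frac12\log_2(KT)$ and $\log_2T$. We also do not know whether the logarithmic factors in Theorem 1 can be removed.

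## Appendix A. Table of Notations

| Symbol | Meaning |
|---|---|
| $h,\ H$ | $\log_2T$ and $h+1$ |
| $\pi(t),\ I_t$ | Parent and subtree of round $t$ |
| $\lambda$ | Bound on the length of a slot list |
| $\rho$ | Exploration scale, with $\lambda H\le1/\rho<2\lambda H$ |
| $w_B,\ q_B,\ \omega_B$ | Level of slot $B$, its probability $\rho w_B$, and its weight $1+Kw_B$ |
| Spell | Interval on which an arm keeps its level |
| Lease | Part of a spell between resets, on which the slot is fixed |
| $S,\ \Lambda,\ L$ | Movement, $K+S$, and total lease weight |
| $Q_i,\ Q,\ W$ | Energies, defined in Section 5 |

Appendices B–E are deterministic. They hold for arbitrary losses and probes.

## Appendix B. Dyadic Mirror Descent

For a level $w$, let $\kappa_w(v)$ be $v/w$ clipped to the interval $[\frac12,4]$.

**Lemma 1.** *Let $x,x'\in\mathcal X$ and $v,v'>0$.*

1. $D(x,x_0)\le K\ln T$.
2. $K\|x'-x\|_1^2\le2D(x',x)$.
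3. $(1+Kw)\big(\kappa_w(v')-\kappa_w(v)\big)^2\le32\,d(v',v)$.
4. *If $x_ig_i\ge-\delta/2$ for all $i$, then* $\langle x-x',g\rangle\le\delta D(x',x)+\delta^{-1}\sum_i(x_ig_i)^2$.

*Proof.* With $r_i=x'_i/x_i$,
$$D(x',x)=K\,\mathrm{KL}(x'\|x)+\sum_i(r_i-1-\ln r_i),$$
and both parts are nonnegative. Part 2 follows from Pinsker's inequality. For part 1,
$$D(x,x_0)\le K\ln K-\sum_i\ln(Kx_i)\le K\ln K+K\ln(T/K).$$

For part 3, $d(v',v)$ is the integral of $|v'-r|\,\psi''(r)$ over the segment between $v$ and $v'$. The part of this segment inside $[w/2,4w]$ has length $m=w|\kappa_w(v')-\kappa_w(v)|$. On that part,
$$\psi''(r)=\frac Kr+\frac1{r^2}\ge\frac{1+Kw}{16w^2},$$
and the integral of $|v'-r|$ is at least $m^2/2$.

For part 4, put $a_i=x_ig_i/\delta\ge-\frac12$. Then
$$\sup_{r>0}\big\{a_i(1-r)-(r-1-\ln r)\big\}=a_i-\ln(1+a_i)\le a_i^2.$$
Multiply by $\delta$ and sum over $i$. ∎

**Lemma 2.** *Inequality (4) holds.*

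*Proof.* By (3), $x_{t,i}g_{t,i}\ge-4\theta\ge-\delta/2$. Put $s_t=\delta^{-1}\sum_i(x_{t,i}g_{t,i})^2$. We claim that for every dyadic $J=[a,a+2^k)$ and every $v\in\mathcal X$,
$$\sum_{t\in J}\langle x_t-v,g_t\rangle\le(k+1)\delta D(v,x_a)+\sum_{t\in J}s_t-\delta\sum_{t\in J\setminus\{a\}}D(x_t,x_{\pi(t)}).$$

For $k=0$ this is Lemma 1(4). For $k\ge1$, let $m=a+2^{k-1}$, so that $\pi(m)=a$ and $k(m)=k-1$. First-order optimality in (2) gives
$$\sum_{t=a}^{m-1}\langle x_m-v,g_t\rangle\le(k+1)\delta\big[D(v,x_a)-D(v,x_m)-D(x_m,x_a)\big].\tag{8}$$

Apply the induction hypothesis to the left half with comparator $x_m$, and to the right half with comparator $v$. The two leading terms are $k\delta D(x_m,x_a)$ and $k\delta D(v,x_m)$. Adding them to the right side of (8) leaves
$$(k+1)\delta D(v,x_a)-\delta D(x_m,x_a)-\delta D(v,x_m).$$
Dropping the last term proves the claim. Now take $J=[0,T)$ and $v=u$, and use Lemma 1(1). ∎

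## Appendix C. Slots and Leases

**Lemma 3.** *There is an integer $\lambda\ge4$, polylogarithmic in $K$, with the following property. For every integer $1\le m\le K$, one can construct in deterministic $\mathrm{poly}(K)$ time a set of at most $\lambda m/4$ slots and an ordered list of at most $\lambda$ slots for each arm. If at most $m$ distinct arms successively take the first free slot on their lists, all of them succeed.*

The algorithm applies this lemma at level $w$ with $m=\min\{K,4/w\}$.

*Proof.* Let $\mu$ be as in Lemma 10, and put $n=\lfloor\log_2K\rfloor+1$. The graph of Lemma 10 with parameter $a$ has at most $2a\mu$ right vertices, because $a$ left vertices cover half of them.

Form a *layer* by taking $4\mu$ copies of this graph for each power of two $a\le m$, with disjoint right sides. The right vertices are the slots. A layer has at most $16\mu^2m$ slots and left degree at most $4\mu^2n$.

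Any $r\le m$ arms have at least $r$ neighbors in a layer. Indeed, choose $a\le r<2a$. The copies with parameter $a$ supply at least $4\mu\cdot a/(2\mu)=2a$ neighbors.

Use $n$ layers and order every list by layer. Suppose that $r$ arms pass through a layer without finding a free slot. Then all their neighbors in that layer are taken, so at least $r$ other arms were served there. Thus at most half of the arms that reach a layer pass through it. Since $m2^{-n}<1$, every arm is served. Take $\lambda=64\mu^2n$. ∎

**Lemma 4.** *The leases in force in any one round have total weight at most $3K$. Moreover, $L\le1024H\Lambda$.*

*Proof.* The first claim follows from $\sum_iw_{t,i}\le2$.

*Spells.* Consider a spell of arm $i$ at level $w$ that starts in round $s$ and is followed by a spell starting in round $t$. We have $\kappa_w(x_{s,i})\in[1,2)$ and $\kappa_w(x_{t,i})\in\{\frac12,4\}$, so these values differ by at least $\frac12$.

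The tree path from $s$ to $t$ has at most $2h$ edges. By Cauchy–Schwarz, the squared increments of $\kappa_w$ along it sum to at least $1/(8h)$. Lemma 1(3) gives
$$1+Kw\le256h\sum_{(r,\pi(r))\text{ on the path}}d(x_{r,i},x_{\pi(r),i}).$$

The edge $(r,\pi(r))$ lies on the path exactly when $I_r$ contains one of $s,t$ but not the other. The starting times of an arm's spells increase and $I_r$ is an interval. So each edge is used by at most two spells of each arm. Summing over arms, the spells that are followed by another spell have total weight at most $512hS$. The final spells have total weight at most $3K$.

*Resets.* A reset of level $w$ cuts at most $2/w$ spells. At the end of a round with a reset, $\mathcal R_w=\mathcal A_w$ has at most $2/w$ members, and initially it has none. Hence more than $2/w$ spells of level $w$ must start before the next reset, counting the round of that reset.

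So at each level the number of cuts is at most the number of spells. Therefore $L\le2(3K+512hS)\le1024H\Lambda$. ∎

## Appendix D. Bounds on Individual Terms

We write a lease as $(P,B)$, where $P$ is its interval and $B$ is its slot. The leases of one arm partition the rounds. Leases with the same slot have disjoint intervals.

### D.1 Comparator Error

**Lemma 5.** *For every arm $i$,* $\ \sum_t(g_{t,i}-\ell_{t,i})\le HQ_i/(2\theta\rho^2)$.

*Proof.* A lease $(P,B)$ of arm $i$ contributes
$$\frac{\Xi_{B,i}(P)}{\rho w_B}-\frac\theta{w_B}\le\frac{\Xi_{B,i}(P)^2}{4\theta\rho^2w_B}.$$
Split $P$ into at most $2H$ dyadic intervals $J$. Then $\Xi_{B,i}(P)^2\le2H\sum_J\Xi_{B,i}(J)^2$. Different leases of the arm give different intervals $J$, and $B\in\Gamma(i)$. Summing over the leases proves the claim. ∎

### D.2 Learner Error

**Lemma 6.** *For $\alpha\in\{0,1\}$,* $\ |E_\alpha|\le CH\rho^{-1}\sqrt{\Lambda Q}$.

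*Proof.* Fix a lease $(P,B)$ of arm $i$ and write $w=w_B$. For $t\in P$, inequality (3) gives
$$c_t:=\frac{x_{t,i}}{q_{t,i}}-\alpha=\frac{\kappa_w(x_{t,i})}{\rho}-\alpha\in\Big[0,\frac4\rho\Big].$$

Split $P$ into at most $2H$ dyadic intervals. By (1), one such interval $J$, starting at $a$, contributes
$$c_a\,\Xi_{B,i}(J)+\sum_{t\in J\setminus\{a\}}(c_t-c_{\pi(t)})\,\Xi_{B,i}(I_t)$$
to $E_\alpha$. For a fixed arm, no dyadic interval occurs twice in these expressions. The coefficients satisfy
$$Kw\,c_a^2\le\frac{16\,\omega_B}{\rho^2},\qquad Kw\,(c_t-c_{\pi(t)})^2\le\frac{32}{\rho^2}\,d(x_{t,i},x_{\pi(t),i}),$$
where the second bound is Lemma 1(3).

Apply Cauchy–Schwarz to all terms of all leases, with weights $Kw$. This gives
$$E_\alpha^2\le\frac{32(HL+S)}{\rho^2}\cdot\frac1K\sum_iQ_i.$$
The claim follows from Lemma 4 and $\frac1K\sum_iQ_i\le Q$. ∎

### D.3 Error from the Choice of Exploitation Rounds

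**Lemma 7.** $|E_{\rm ex}|\le CH^2\sqrt{\Lambda W}\le CH\rho^{-1}\sqrt{\Lambda W}$.

*Proof.* For $I\in\mathcal D$, put $F(I)=\sum_{s\in I}\nu_s\ell_s\in\mathbb R^K$. Let $L_I$ be the total weight of the leases that start in $I$. Let $W_I$ be the part of the sum defining $W$ with $J\subseteq I$.

Coordinate $j$ of $F(I)$ is the sum of $\Xi_{B,j}(P\cap I)$ over all leases $(P,B)$ that meet $I$. By Lemma 4, these leases have total weight at most $3K+L_I$. Split each $P\cap I$ into at most $2H$ dyadic intervals $J$. The resulting pairs $(B,J)$ are distinct, so Cauchy–Schwarz with weights $\omega_B$ gives
$$\|F(I)\|_\infty^2\le2H(3K+L_I)W_I.$$

Put $\Delta_0=1$ and $\Delta_t=\|y_t-y_{\pi(t)}\|_1\le2$ for $t\ge1$. By (1), $|E_{\rm ex}|\le\sum_t\Delta_t\|F(I_t)\|_\infty$. Hence
$$E_{\rm ex}^2\le2H\Big(3K\sum_t\Delta_t^2+4\sum_tL_{I_t}\Big)\sum_tW_{I_t}.\tag{9}$$
Since the $I_t$ are distinct dyadic intervals, $\sum_tL_{I_t}\le HL$ and $\sum_tW_{I_t}\le HW$.

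It remains to bound the movement of $y$. For nonzero vectors,
$$\Big\|\frac a{\|a\|_1}-\frac{a'}{\|a'\|_1}\Big\|_1\le\frac{2\|a-a'\|_1}{\|a\|_1}.$$
We have $\|x_t-q_t\|_1\ge\frac12$ and $\|q_t-q_{\pi(t)}\|_1\le1$. So for $t\ge1$,
$$\Delta_t^2\le32\|x_t-x_{\pi(t)}\|_1^2+32\|q_t-q_{\pi(t)}\|_1.$$

Lemma 1(2) gives $K\sum_{t\ge1}\|x_t-x_{\pi(t)}\|_1^2\le2S$. The intervals $[\pi(t),t)$ are distinct and dyadic, and each coordinate of $q$ changes only between leases. Therefore
$$K\sum_{t\ge1}\|q_t-q_{\pi(t)}\|_1\le HK\sum_{s\ge1}\|q_s-q_{s-1}\|_1\le2\rho HL\le HL.$$

Thus $K\sum_t\Delta_t^2\le K+32(2S+HL)$. By Lemma 4, the bracket in (9) is at most $CH^2\Lambda$, so $E_{\rm ex}^2\le CH^4\Lambda W$. The second inequality of the lemma uses $H\le1/\rho$. ∎

## Appendix E. Regret Decomposition

**Lemma 8.** *For every loss sequence and every probe sequence,*
$$\sum_t\langle x_t-u,\ell_t\rangle\le C\delta KH^2+\frac{CH^2}{\rho^2\delta}(T+Q),\tag{10}$$
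$$\sum_t\big(\bar\ell_t-\langle u,\ell_t\rangle\big)\le C\delta KH^2+\frac{CH^2}{\rho^2\delta}(T+Q+W).\tag{11}$$

*Proof.* Write
$$G:=\sum_t\big(\langle x_t,\hat\ell_t\rangle-\langle u,\ell_t\rangle\big)=\sum_t\langle x_t-u,g_t\rangle+\sum_t\langle x_t,\beta_t\rangle+\sum_t\langle u,g_t-\ell_t\rangle.$$

In each round at most one coordinate of $\hat\ell_t$ is nonzero, and $x_{t,i}\hat\ell_{t,i}\le4/\rho$. There are at most $L$ bonuses, each with $x_{t,i}\beta_{t,i}\le4\theta$. Since $\hat\ell_t$ and $\beta_t$ are nonnegative,
$$\frac1\delta\sum_{t,i}(x_{t,i}g_{t,i})^2+\sum_t\langle x_t,\beta_t\rangle\le\frac{16T}{\rho^2\delta}+\Big(\frac{16\theta^2}\delta+4\theta\Big)L\le\frac{16T}{\rho^2\delta}+5\theta L.$$

By Lemma 4 and the choice of $\theta$, we have $5\theta L\le\delta\Lambda/2$. Combine this with (4), Lemma 5 and $-\delta S=\delta K-\delta\Lambda$. The result is
$$G\le C\delta KH^2+\frac{CH^2}{\rho^2\delta}(T+Q)-\frac{\delta\Lambda}2.$$

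By (7) and the AM–GM inequality,
$$|E_\alpha|\le\frac{\delta\Lambda}4+\frac{CH^2Q}{\rho^2\delta},\qquad|E_{\rm ex}|\le\frac{\delta\Lambda}4+\frac{CH^2W}{\rho^2\delta}.$$
By (6), the left sides of (10) and (11) equal $G-E_0$ and $G-E_1-E_{\rm ex}$. Both bounds follow. ∎

## Appendix F. Bounds on the Energies

**Lemma 9.** *If the probes are uniform and four-wise independent, then $\mathbb EQ\le2HT$ and $\mathbb EW\le3HT$.*

*Proof.* Pairwise independence gives $\mathbb E\,\Xi_{B,i}(J)^2\le\rho w_B|J|$. Also $|\Gamma(i)|\le\lambda H\le1/\rho$ and $\sum_{J\in\mathcal D}|J|=HT$. Hence $\mathbb EQ_i\le HT$. The vector $u$ does not depend on the seed, so $\mathbb EQ\le2HT$.

For $W$, let $\phi(U)$ be the vector with coordinates $(\mathbf 1\{U\in B\}-q_B)/\sqrt{\omega_B}$. It has mean zero. Since the slots are disjoint, its covariance satisfies $\Sigma\preceq\mathrm{diag}(q_B/\omega_B)$. Therefore $\mathrm{tr}\,\Sigma\le1$ and $\|\Sigma\|\le1/K$.

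For $J\in\mathcal D$ and $j\in[K]$,
$$\sum_B\frac{\Xi_{B,j}(J)^2}{\omega_B}=\Big\|\sum_{t\in J}\ell_{t,j}\phi(U_t)\Big\|_2^2\le\sum_{t\in J}\|\phi(U_t)\|_2^2+Z_j,$$
where
$$Z_j=2\sum_{s<t\text{ in }J}\ell_{s,j}\ell_{t,j}\langle\phi(U_s),\phi(U_t)\rangle.$$

The first sum on the right does not depend on $j$ and has mean at most $|J|$. By four-wise independence, distinct terms of $Z_j$ are orthogonal. Thus
$$\mathbb EZ_j^2\le2|J|^2\,\mathrm{tr}(\Sigma^2)\le2|J|^2/K.$$
It follows that $\mathbb E\max_j|Z_j|\le\big(\sum_j\mathbb EZ_j^2\big)^{1/2}\le\sqrt2\,|J|$. Summing over $J$ proves the claim. ∎

## Appendix G. Proof of the Main Theorems

Both upper bounds use the following fact. For a fixed $y_t$ and a uniform $V_t$, the exploitation rule in step 4 chooses each arm $i$ with probability within $1/T$ of $y_{t,i}$. Its expected loss is therefore within $K/T$ of $\langle y_t,\ell_t\rangle$.

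**Proof of Theorem 1.** The probes are uniform and four-wise independent. The $V_t$ are uniform, pairwise independent and independent of the probes. The seed length is
$$4\log_2M+2h=6h+4\log_2(1/\rho)=6\log_2T+O(\log\log T).$$

Condition on the probes. This fixes the vectors $y_t$ and the set of exploitation rounds. The variables $\ell_{t,A_t}-\bar\ell_t$ are then pairwise independent, with variances at most $1$ and means at most $K/T$ in absolute value. Hence
$$\mathbb E\Big|\sum_t(\ell_{t,A_t}-\bar\ell_t)\Big|\le K+\sqrt T.$$

The right side of (11) is nonnegative. Together with Lemma 9, this gives
$$\mathbb E[\mathrm{Reg}_+]\le2K+\sqrt T+C\delta KH^2+\frac{CH^3T}{\rho^2\delta}\le\frac{CH^{5/2}}\rho\sqrt{KT}.$$
The stated bound follows from $1/\rho<2\lambda H$.

For the running time, the slot lists come from Lemma 3, and each slot can be stored as an interval of probe values. Only (2) needs to be approximated. The analysis uses it only through $x_t\in\mathcal X$ and the first-order inequality (8). An additive error $1/T$ in (8) increases the regret bound by at most $1$. The objective is convex, and its gradient and Hessian on $\mathcal X$ are bounded by $\mathrm{poly}(T)$. Deterministic convex optimization to accuracy $1/\mathrm{poly}(T)$ therefore suffices, and takes $\mathrm{poly}(K,\log T)$ time. ∎

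**Proof of Theorem 2.** We may assume $N\le T$, by ignoring extra bits. Draw all entries $U_t(z)$ and $V_t(z)$, for $z\in[N]$, independently and uniformly. Write $\mathbb E_z$ for the average over rows. Set
$$\sigma^2=\frac{H^2T}{\rho N},\qquad\delta=\frac\sigma\rho\sqrt{\frac{HT}K}.$$

*Step 1: the energies.* For a slot $B$, let $X_B$ be the $N\times T$ matrix with entries $\mathbf 1\{U_t(z)\in B\}-q_B$. Lemma 11 applies to the sum of its single-entry matrices, with $v\le q_BT$.

There are at most $M$ slots, and $\ln M=O(H)$. So with probability at least $1-1/(2T)$, every slot satisfies
$$\|X_B\|^2\le C(q_BTH+H^2)\le Cq_BTH^2/\rho,$$
where the last step uses $q_BT\ge\rho$.

On this event, for all losses, arms and intervals,
$$\mathbb E_z\,\Xi_{B,i}(J)^2\le\|X_B\|^2|J|/N\le C\sigma^2q_B|J|.$$
As in Lemma 9, it follows that $\mathbb E_zQ\le C\sigma^2HT$. The row average of the right side of (10) is then at most
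$$C\sigma\rho^{-1}H^{5/2}\sqrt{KT}=\widetilde O\big(T\sqrt{K/N}\big).$$

*Step 2: the realized losses.* Fix a loss sequence, and let $Y_z=\sum_t(\ell_{t,A_t}-\langle x_t,\ell_t\rangle)$ in the run that uses row $z$. Over the draw of the table, the $Y_z$ are independent.

Given the earlier entries of the row, each summand lies in an interval of length $1$ and has mean at most $K/T$. Hoeffding's lemma gives, for $a>0$,
$$\mathbb E\,e^{a(Y_z)_+}\le1+e^{aK+a^2T/8}\le2e^{aK+a^2T/8}.$$

Put $r=KT\ln(T+1)+\ln(2T)$ and $a=\sqrt{r/(NT)}$. By Markov's inequality applied to $\exp(a\sum_z(Y_z)_+)$, except with probability $e^{-r}$,
$$\mathbb E_z(Y_z)_+\le K+\frac{aT}8+\frac{\ln2+r/N}a\le CT\sqrt{KH/N}.$$
There are $(T+1)^{KT}$ rounded loss sequences. So this holds for all of them with probability at least $1-1/(2T)$.

*Step 3: conclusion.* Fix a table for which both events hold. In row $z$, $\mathrm{Reg}_+$ is at most $K+(Y_z)_+$ plus the right side of (10). Averaging over $z$ proves the theorem. ∎

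**Proof of Theorem 3(a).** Let $R=\sup_\ell\mathbb E[\mathrm{Reg}_+]$, which is positive by Lemma 12. We may assume $R<T/64$.

First let arm $1$ always have loss $\frac12$ and let all other arms always have loss $1$. The expected number of pulls of the other arms is at most $2R$. So some arm $i\ne1$ is pulled at most $2R/(K-1)\le4R/K$ times in expectation. At least half of the seeds pull it at most $8R/K$ times. Choose
$$f=\min\Big\{\lceil N/2\rceil,\ \Big\lfloor\frac{KT}{64R}\Big\rfloor\Big\}$$
of these seeds. Let $Z$ be the set of rounds in which at least one of them pulls arm $i$. Then $|Z|\le T/8$.

Now change the loss of arm $i$ to $0$ outside $Z$. By induction on time, each chosen seed takes the same actions and sees the same losses as before. Its total loss is at least $T/2$, while arm $i$ has total loss at most $T/8$. Hence
$$R\ge\frac{3T}8\cdot\frac fN.$$

The case $f=\lceil N/2\rceil$ contradicts $R<T/64$. Since $KT/(64R)\ge1$, the other case gives $f\ge KT/(128R)$. Thus $R^2\ge3KT^2/(1024N)$, which implies the claim. ∎

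**Proof of Theorem 3(b).** Let $m=\min\{K-1,N\}$. Let $v$ be the probability vector with mass $1/(2N)$ on each of the first $m$ arms and the remaining mass on arm $K$.

Construct the losses round by round. The earlier losses determine the action of every seed in round $t$. Let $p_{t,i}$ be the fraction of seeds that play arm $i$, and set $\ell_{t,i}=\mathbf 1\{p_{t,i}>v_i\}$. This defines one fixed sequence, which does not depend on the seed drawn.

Each $p_{t,i}$ is a multiple of $1/N$. Therefore
$$\langle p_t-v,\ell_t\rangle=\tfrac12\|p_t-v\|_1\ge\frac m{4N}\ge\frac18\min\Big\{1,\frac KN\Big\}.$$
Sum over $t$, and note that the best arm has total loss at most that of $v$. ∎

**Comparison with full information.** The last proof also applies under full information, where it is tight for two arms. Let $G_t=\sum_{s<t}(\ell_{s,2}-\ell_{s,1})$. Draw $z$ uniformly from $[N]$, and play arm $1$ exactly when $G_t\ge z$. This is follow-the-perturbed-leader with one perturbation.

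Telescoping $(G_t-z)_+$ shows that the regret is at most $z$ plus the number of changes of $\mathbf 1\{G_t\ge z\}$. In each round this indicator changes for at most one $z$. Hence $\mathbb E[\mathrm{Reg}_+]\le N+T/N$. So $\frac12\log_2T$ bits suffice under full information, while Theorem 3(a) requires $\log_2T-O(\log\log T)$ under bandit feedback.

## Appendix H. Technical Lemmas

**Lemma 10** (Ta-Shma et al., 2007). *There is an integer $\mu$, polylogarithmic in $K$, with the following property. For every power of two $1\le a\le K$, one can construct in deterministic $\mathrm{poly}(K)$ time a bipartite graph with left side $[K]$, left degree at most $\mu$, and at least $a/\mu$ right vertices, in which every set of $a$ left vertices is adjacent to at least half of the right vertices.*

**Lemma 11** (Tropp, 2012). *Let $Z_k$ be independent mean-zero $N\times T$ random matrices with $\|Z_k\|\le1$. Let $v=\max\{\|\sum_k\mathbb EZ_kZ_k^\top\|,\ \|\sum_k\mathbb EZ_k^\top Z_k\|\}$. Then for all $r>0$,*
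$$\mathbb P\Big(\Big\|\sum_kZ_k\Big\|\ge r\Big)\le(N+T)\exp\Big(-\frac{r^2/2}{v+r/3}\Big).$$

**Lemma 12** (Auer et al., 2002). *For every bandit algorithm with $K\ge2$ arms, some loss sequence gives $\mathbb E[\mathrm{Reg}]\ge\frac1{20}\min\{\sqrt{KT},T\}$.*
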